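# A Tight Condition Number Bound on Iterations in Sphere Methods for LP with Exact Centering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sphere method (SM) with exact centering for the linear program (LP) of minimizing $cx$ subject to $m$ inequalities $Ax\ge b$ in $n$ variables. Murty [12] asserted that it stops after $O(m)$ iterations. We determine what should replace this bound. Let $\kappa$ be the largest $\ell_1$-norm of the coefficients needed to express a normalized row of $A$ in a basis of touching constraints along the path of centers. It is bounded by a function of $A$ alone. Under an assumption on the centers that can always be met for generic $c$, the SM stops after at most $30m\kappa\ln(2\kappa)$ iterations. This gives $O(m)$ iterations for Markov decision problems with a fixed discount factor and $O(mn\log n)$ for network LPs, although in both classes the touching set can change exponentially often.

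For the version that uses exactly the three descent steps specified in [12], the order $m\kappa\log\kappa$ is attained whenever $\kappa$ lies between an absolute constant and $2^{\sqrt m/12}$. For that version the $O(m)$ bound also fails on network LPs, and it fails in $R^3$, where the worst case is $\Theta(m^2)$.

*Key words:* linear programming, sphere methods, inspheres, touching constraints, condition number, number of iterations.

## 1. Introduction

We are concerned with the LP

$$\text{Minimize } cx\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

in which $A$ has $m$ rows and $n$ columns. The vector $c$ and the rows $A_{i.}$ are scaled to Euclidean length 1.

Sphere methods are due to Murty [10]; see also [11] and Murty and Oskoorouchi [13]. An iteration finds a largest inscribed ball centered on the current objective plane and then takes descent steps from its center. According to [12], $O(m)$ iterations suffice when the centers are exact. We show that this is false as stated, and we find the missing factor.

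* Under Assumption U of Section 4, at most $30m\kappa\ln(2\kappa)$ iterations are needed, where $\kappa$ is a condition number of the touching constraints (Theorem 2). Further descent steps may be added freely.
* Under the same assumption, the number of iterations is polynomial in $m,n$ for totally unimodular constraints. It is $O(m)$ for Markov decision problems with a fixed discount factor (Theorem 3).
* For the three steps of [12], the bound is tight, including the logarithm, for $\kappa_0\le\kappa\le2^{\sqrt m/12}$, where $\kappa_0$ is an absolute constant (Theorem 6).
* These three steps can need $\Omega(m^2/\log m)$ iterations on network LPs and $\Omega(m^2)$ iterations in $R^3$ (Theorems 7 and 8).

## 2. Notation

1. $K$ is the feasible set of (1). It has nonempty interior and need not be bounded.
2. $t_{min}$ is the optimum value of (1), assumed finite. $t_0$ is the objective value at the initial interior point.
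3. $s_i(x)=A_{i.}x-b_i$. Constraint $i$ is **touching** at $x$ if $s_i(x)=\min_e s_e(x)$.
4. $A_I$ is the matrix of the rows indexed by $I$, and $\mathbf 1$ is a column of ones.
5. A **network LP** has constraints of the forms $x_p-x_q\ge\beta$ and $\pm x_p\ge\beta$, before scaling.
6. An LP is **regular** if $K$ is bounded, problem (2) below has a unique optimum at every feasible level, no point lies on $n+1$ constraint hyperplanes, and no insphere touches $n+2$ of them. A regular LP satisfies the assumptions of [12].

## 3. Breakpoints, and the Questions Addressed

The centering problem at level $t$ is

$$\text{Maximize }\delta\quad\text{subject to}\quad s_i(x)\ge\delta\ \ (i=1,\dots,m),\quad cx=t. \tag{2}$$

Denote an optimum solution by $(x[t],\delta[t])$, and call $x[t]$ a **center**. The function $\delta[t]$ is concave and piecewise linear, and $\delta[t_{min}]=0$. The **breakpoints** are $t_{min}$ and the levels where its slope changes. They divide $[t_{min},t_0]$ into closed intervals, called **pieces**.

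It was claimed in [10] that there are $O(m)$ breakpoints. Mirzaian found an error in the proof, as reported in [12], and Murty [11, p. 441] asked whether the number is at least polynomially bounded. The thesis of [12] is that descent steps skip so many breakpoints that $O(m)$ iterations suffice in any case. Its Case 2, however, applies the lower bound $\delta[t]$ on step length to a direction vector that does not have length 1. Its Theorem 7 is contradicted by our Theorem 8.

The thesis is nevertheless right for well conditioned problems. Theorems 4 and 7 give LPs with exponentially many breakpoints, which answers the question of [11] in the negative. On these LPs the SM meets only polynomially many of them.

Exponential examples are classical for network flows (Zadeh [19]), parametric LP (Murty [9]) and shadows of polytopes (Amenta and Ziegler [1]). Morin, Prabhu and Zhang [8] gave one for the gravitational method, the forerunner of the SM.

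Our upper bound charges each iteration to a constraint whose slack has the current order of magnitude. This idea comes from Tardos [16], Goldberg and Tarjan [5], and Vavasis and Ye [17]. Ekbatani, Natura and Végh [4] survey the related circuit imbalance measures and obtain a $\kappa\log\kappa$ type dependence for a circuit augmentation method. Our bound for Markov decision problems has the same form as the bound for policy iteration proved by Scherrer [15], following Ye [18].

Our lower bounds use two known devices. One is repeated folding, as in Ben-Tal and Nemirovski [3]. The other is the evaluation of a max–min circuit by an LP with rapidly decreasing costs, as in Mehta [7].

## 4. How to Measure the Conditioning of the Path of Centers

For a piece on which $\delta[t]$ has slope $\mu$, LP duality gives a vector $\pi$ with

$$\pi\ge0,\qquad \pi\mathbf 1=1,\qquad \pi A=\mu c. \tag{3}$$

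Every constraint in the support of $\pi$ is touching at every center of the piece.

**Assumption U:** Centers are unique on every piece of nonzero slope. If they are not unique on the piece of slope zero, they are chosen there along one line segment joining centers at its two ends.

Regular LPs satisfy this assumption. By (3), the uniqueness it requires also holds whenever $c$ is not in the span of fewer than $n$ rows of $A$.

Under Assumption U, $x[t]$ is affine on each piece, because a convex combination of the centers at its ends is a center. The touching set is therefore constant in the interior of a piece.

If $\mu\ne0$, these touching rows span $R^n$. Otherwise a vector orthogonal to them would be orthogonal to $c$ by (3), and the center could be moved along it. So the touching set contains a set $I$ with $A_I$ square and nonsingular. For each such piece choose $I$ to minimize $\max_e\|A_{e.}A_I^{-1}\|_1$, and define

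$$\kappa=\max_{\text{pieces with }\mu\neq0}\ \max_{1\le e\le m}\ \|A_{e.}A_I^{-1}\|_1 .$$

We have $\kappa\ge1$. Maximizing over all bases of $A$ gives an upper bound on $\kappa$ that is independent of $b$, $c$ and $t_0$.

The pieces of positive slope form the **shrinking range**, and those of negative slope form the **growing range**. The names describe the radius as $t$ decreases. In either range we can use the radius $r$ as the parameter. Write $y(r)$ for the center and $\tau(r)=cy(r)$. The function $\tau$ is convex and increasing in the shrinking range. It is concave and decreasing in the growing range.

**Theorem 1:** Suppose that for every $r\in[0,r_0]$ the LP

$$\text{Minimize } cx\quad\text{subject to}\quad Ax\ge b+r\mathbf 1 \tag{4}$$

has a unique optimum $y(r)$, with value $\tau(r)$. Then $\tau$ increases continuously from $t_{min}$ to $\tau(r_0)$. The point $y(r)$ is the unique center at level $\tau(r)$, and its radius is $r$.

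**Proof:** The optimum value of (4) is continuous in $r$. If all slacks of $x$ are at least $r'>r$, then $x-(r'-r)c^T$ is feasible for (4), so $cx\ge\tau(r)+r'-r$. Hence $\tau$ is strictly increasing, and no radius greater than $r$ is possible at level $\tau(r)$. Radius $r$ is attained there only by $y(r)$. $\square$

## 5. The Versions of SM Considered

A **run** is a sequence of levels $t_0>t_1>\cdots$ that stops if it reaches $t_{min}$. Iteration $j$ starts from $x^j=x[t_j]$, whose radius is $r_j=\delta[t_j]$. The following descent steps are specified in [12]. Each goes from $x^j$ to the boundary of $K$.

**D1, steepest descent:** the direction is $-c^T$.

**D2, along the path of centers:** the direction is that of the path just below the level $t_j$.

**D3, through consecutive centers:** the direction is $x^j-x^{j-1}$, when there is a previous center.

Let $\lfloor t\rfloor$ be the largest breakpoint not exceeding $t$. The **three-step SM** takes its first center at level $\lfloor t_0\rfloor$. If $\hat t_j$ is the lowest level reached by the three steps, it takes the next center at level $\lfloor\hat t_j\rfloor$.

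In [12] each step stops short of the boundary by a tolerance. Only finitely many pairs of consecutive centers are possible, so every sufficiently small tolerance gives the sequence just described. That paper also allows further steps, but its argument uses only these three.

Our bounds cover two wider classes of runs.

* A run is **long** if, for every $j\ge1$, $t_{j+1}$ is at most the level reached by D2 or at most the level reached by D3.
* A run is **plain** if $t_{j+1}\ge\lfloor\hat t_j\rfloor$ for every $j\ge0$.

The three-step SM produces a run that is both long and plain, if an initial move from $t_0$ down to $\lfloor t_0\rfloor$ is counted as iteration 0. Adding other descent steps keeps a run long. The method that uses only D3 after its first step, and never computes a breakpoint, also produces a long run.

## 6. Results

**Theorem 2:** Under Assumption U, every long run reaches $t_{min}$ in at most $30m\kappa\ln(2\kappa)$ iterations.

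**Proof:** Fix the shrinking range or the growing range. Let $\bar x$ be its center of smallest radius, which is $x[t_{min}]$ or $x[t_0]$ respectively. Put $\sigma_i=s_i(\bar x)\ge0$.

Consider a piece of this range with basis $I$, and let $\alpha=A_{e.}A_I^{-1}$. Since $s_i(y(r))=r$ for $i\in I$, on this piece

$$s_e(y(r))=u_e+v_er,\qquad v_e=\sum_{i\in I}\alpha_i,\qquad u_e=\sigma_e-\sum_{i\in I}\alpha_i\sigma_i. \tag{5}$$

In particular $|v_e|\le\kappa$. Integrating from $\bar x$ gives

$$\sigma_e\le s_e(y(r))+\kappa r. \tag{6}$$

So $\sigma_i\le(\kappa+1)r$ whenever $i$ is touching at $y(r)$.

Call iteration $j\ge1$ **inner** if $t_{j-1},t_j,t_{j+1}$ lie in the same range and $t_{j+1}>t_{min}$. For such a $j$, take the step D2 or D3 that makes the run long. Parametrize its line affinely as $\ell(r)$. For D2, $\ell$ agrees with $y$ on the adjacent piece. For D3, it agrees with $y$ at $r_{j-1}$ and $r_j$. Write

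$$s_e(\ell(r))=\bar u_e+\bar v_er .$$

For D2 these coefficients are those in (5). For D3, $\bar v_e$ is a weighted average of the numbers $v_e$ over the pieces between $r_{j-1}$ and $r_j$. Likewise $\bar u_e$ is a weighted average of the numbers $u_e$. Indeed, $s_e(y(r))/r$ is a continuous piecewise linear function of $1/r$ with slopes $u_e$, and $\bar u_e$ is the slope of its chord.

Let $\bar\sigma$ be the largest $\sigma_i$ with $i$ in the basis of one of the pieces just used. By (5) and (6), for every $e$,

$$|\bar v_e|\le\kappa,\qquad|\bar u_e-\sigma_e|\le\kappa\bar\sigma,\qquad\bar\sigma\le(\kappa+1)\max\{r_{j-1},r_j\}. \tag{7}$$

**Case 1: Inner iterations in the shrinking range.**

Let $\rho$ be the least $r\in[0,r_j]$ with $\ell(r)\in K$. Convexity of $\tau$ gives $t_{j+1}\le c\ell(\rho)\le\tau(\rho)$. Hence $0<r_{j+1}\le\rho$.

Since $\rho>0$, some constraint $e$ has $s_e(\ell(\rho))=0$. For this constraint,

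$$\bar v_e(r_j-\rho)=s_e(x^j)\ge r_j .$$

It follows that $\bar v_e\ge1$ and $r_j-\rho\ge r_j/\kappa$. Also $\rho\le\bar v_e\rho=-\bar u_e\le\kappa\bar\sigma$. Charge the iteration to an index $i$ with $\sigma_i=\bar\sigma$. We have shown that

$$r_{j+1}\le(1-1/\kappa)r_j,\qquad r_{j+1}\le\kappa\sigma_i,\qquad r_{j-1}\ge\frac{\sigma_i}{\kappa+1}>0 .$$

Suppose $j_1<\dots<j_N$ are charged to $i$, with $N\ge3$. Then $r_{j_2}\le\kappa\sigma_i$, and

$$\frac{\sigma_i}{\kappa+1}\le r_{j_N-1}\le(1-1/\kappa)^{N-3}\,\kappa\sigma_i .$$

Therefore $N\le3+2\kappa\ln(2\kappa)$.

**Case 2: Inner iterations in the growing range.**

We first compare the slopes of $\tau$. Take $\pi,\mu$ from (3) for one piece, so that $\tau'=1/\mu$ there. On any other piece of the range, $\tau'=\sum_e\pi_ev_e/\mu$, which has absolute value at most $\kappa/|\mu|$. So the monotone function $|\tau'|$ varies by a factor of at most $\kappa$.

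The intervals $(r_{j-1},r_{j+1})$ with $j$ of one parity are disjoint. Hence $|\tau'|$ varies by more than a factor 2 on at most $2\log_2\kappa$ of these intervals. Set the corresponding iterations aside, and consider any other one.

The step ends at $\ell(\rho)$ for some finite $\rho>r_j$, on a constraint $e$ with $\bar v_e<0$. Thus

$$|\bar v_e|(\rho-r_j)=s_e(x^j)\ge r_j .$$

The slope of $c\ell(r)$ is an average of slopes of $\tau$ on $(r_{j-1},r_{j+1})$, and $\tau(r_{j+1})\le c\ell(\rho)$. Therefore $r_{j+1}-r_j\ge(\rho-r_j)/2$. This gives

$$r_{j+1}\ge\Big(1+\frac1{2\kappa}\Big)r_j,\qquad\rho\le2r_{j+1}.$$

Charge the iteration to an index $i$ with $\sigma_i=\max\{\bar\sigma,\sigma_e\}$. By (7),

$$r_j\le s_e(x^j)\le\bar u_e\le(\kappa+1)\sigma_i .$$

By (6), $\sigma_e\le\kappa(\rho-r_j)+\kappa r_j\le2\kappa r_{j+1}$. By (7), $\bar\sigma\le2\kappa r_{j+1}$ as well. Hence $r_{j+1}\ge\sigma_i/(2\kappa)>0$.

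If $j_1<\dots<j_N$ are charged to $i$, with $N\ge2$, then

$$\Big(1+\frac1{2\kappa}\Big)^{N-2}\frac{\sigma_i}{2\kappa}\le r_{j_N}\le(\kappa+1)\sigma_i .$$

Since $\ln(1+1/(2\kappa))\ge1/(3\kappa)$, we get $N\le2+6\kappa\ln(2\kappa)$.

**Case 3: The remaining iterations.**

In each range, only the first and last iterations can fail to be inner. Suppose $t_{j-1}$ and $t_j$ both lie in the piece of slope zero, above its lower end. Then D2 and D3 both follow the segment of centers of that piece, so $t_{j+1}$ is at or below its lower end. Thus there are at most 6 remaining iterations.

The total is at most

$$m\big(5+8\kappa\ln(2\kappa)\big)+2\log_2\kappa+6\le30m\kappa\ln(2\kappa).\qquad\square$$

A **discounted Markov decision LP** has one variable for each of $n$ states, a strictly positive cost vector $c$, and a discount factor $0<\gamma<1$. There are $m$ actions, at least one for each state. An action at state $p$, with transition probability vector $P$ and reward $\beta$, gives the constraint $x_p-\gamma Px\ge\beta$, before scaling.

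**Theorem 3:** The number of iterations in a long run is

(a) $O\big(\frac m{1-\gamma}\log\frac2{1-\gamma}\big)$ for every discounted Markov decision LP;

(b) $O(mn\log(2n))$ for network LPs, under Assumption U;

(c) $O(mn^{3/2}\Delta^2\log(2n\Delta))$ under Assumption U, if the unscaled matrix is integral and its subdeterminants are at most $\Delta$ in absolute value.

**Proof:** Denote the unscaled rows by $a_i$. If $a_e=\sum_{i\in I}\alpha_ia_i$, then the coefficients for the scaled rows are $\alpha_i\|a_i\|/\|a_e\|$.

In (c), Cramer's rule gives $|\alpha_i|\le\Delta$, and $\|a_i\|/\|a_e\|\le\sqrt n\Delta$. So $\kappa\le n^{3/2}\Delta^2$. In (b), total unimodularity gives $|\alpha_i|\le1$, so $\kappa\le\sqrt2\,n$.

In (a), problem (4) is again a discounted Markov decision LP. Its feasible set has a coordinatewise least point, at which one action per state is tight [14, Chapter 6]. Since $c>0$, this point is the unique optimum. Theorem 1 now shows that Assumption U holds.

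One tight action per state gives a matrix $\mathrm{Id}-\gamma\bar P$ with $\bar P$ stochastic. Hence $\|\alpha\|_1\le\|a_e\|_1/(1-\gamma)$. In each row, the entry of the state itself is at least the sum of the absolute values of the others. So $\|a_e\|_1\le2\|a_e\|$. Also $\|a_i\|\le\sqrt2$. Therefore $\kappa\le2\sqrt2/(1-\gamma)$.

Theorem 2 gives all three bounds. $\square$

**Theorem 4:** For every $\gamma\in(0,1)$ and $k\ge1$, there is a discounted Markov decision LP with $6k+4$ constraints and at least $2^k$ breakpoints.

**Proof:** For $i=0,\dots,k$ there are states $p_i,q_i$, and twins $p_i',q_i'$ with the same actions. The exception is that $q_0$ and $q_0'$ each stay in place, with reward 0. Every other action moves to one of two states, with probability $1/2$ each.

* From $p_0$, move to $q_0$ or $q_0'$, with reward 0.
* From $p_i$, $i\geq1$, there are two actions. One moves to $p_{i-1}$ or $p'_{i-1}$, with reward $-\gamma\beta_i$. The other moves to $q_{i-1}$ or $q'_{i-1}$, with reward 0.
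* From $q_i$, $i\geq1$, move to $p_{i-1}$ or $q_{i-1}$, with reward $-\gamma\beta_i/2$.

All these rows have norm $\nu=\sqrt{1+\gamma^2/2}$. Let $X_i(r)=x_{p_i}-x_{q_i}$ at the least feasible point of (4). Twins have equal values there, so

$$X_0=(\gamma+\nu-1)r,\qquad X_i=\frac\gamma2\,|X_{i-1}-\beta_i| .$$

Choose $\beta_i$ to be half the maximum of $X_{i-1}$ on $[0,1]$. Then $X_k$ crosses its range $2^k$ times, alternately down and up. Each turn is a breakpoint, and so is $t_{min}$. $\square$

For fixed $\gamma$, a long run on these LPs has $O(m)$ iterations and passes $2^{\Omega(m)}$ breakpoints.

## 7. Analysis of the Worst Case

In Theorems 5 to 7, Theorem 1 applies with $r_0=1$, and runs start at $t_0=\tau(1)$. Fix $0<\eta\le1/50$. For $0<\theta<1$, a **barrier at $\theta$ reaching $\theta'$** is a constraint $e$ such that, for some $V\ge1/\eta$,

$$s_e(y(r))=r+V(r-\theta)\qquad\text{for }\theta\le r\le\min\{\theta',1\}. \tag{8}$$

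Here $\theta'>\theta$. Since $s_e(y(r))\ge r$ always, formula (8) cannot continue below $\theta$. So $\tau(\theta)$ is a breakpoint.

**Theorem 5:** Let $0<2a\le a'\le1$, and suppose that:

(i) the slopes of $\tau$ on $[0,1]$ differ by a factor of at most $1+\eta a$;

(ii) for every $r\leq1$, step D1 from $y(r)$ ends at level $\tau((1-\eta)r)$ or higher;

(iii) for every $r\in[a,a']$ there is a barrier at some $\theta\in[(1-\eta)r,r)$ that reaches $(1+5\eta)r$, and it reaches 1 if $r\ge(1-4\eta)a'$.

Then every terminating plain run has at least $\ln(a'/a)/(10\eta)$ centers with radius in $[a,a')$.

**Proof:** We show by induction on $j$ that

$$r_j\ge1.1a\quad\Longrightarrow\quad r_{j+1}\ge(1-4\eta)\min\{r_j,a'\}. \tag{9}$$

Put $r=\min\{r_j,a'\}$, and take the barrier given by (iii). It reaches $r_j$, and also $r_{j-1}$ if $j\ge1$. This is immediate when $r\ge(1-4\eta)a'$. Otherwise $r=r_j$, and the induction hypothesis gives $r_{j-1}\le r/(1-4\eta)\le(1+5\eta)r$.

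Formula (8) therefore holds along the whole of the lines of D2 and D3, parametrized as in Theorem 2. These lines leave $K$ at a parameter of at least

$$\frac{\theta V}{V+1}\ge(1-2\eta)r .$$

By (i), the radius at the level reached is at least $(1-2\eta)r-\eta a\ge(1-3\eta)r$. By (ii), the same is true for D1. Condition (iii), applied at $(1-3\eta)r\ge a$, gives a breakpoint with radius between $(1-4\eta)r$ and $(1-3\eta)r$. This proves (9).

Since $1-4\eta\ge e^{-5\eta}$, the number of radii $r_j$ in $[a,a')$ is at least

$$\frac{\ln(a'/a)-\ln1.1}{5\eta}-1\ge\frac{\ln(a'/a)}{10\eta}.\qquad\square$$

**Discussion 1:** Call a system **triangular** if its variables can be ordered so that the following holds. Each constraint belongs to the last variable in it, each variable has at least one constraint, and its constraints bound it either all from below or all from above. The **greedy point** for radius $r$ is obtained by moving each variable in turn to its bound in $Ax\ge b+r\mathbf 1$.

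A **selection** $I$ consists of one constraint for each variable. The matrix $A_I$ is triangular and nonsingular. The selection is **active** at $r$ if all its slacks at the greedy point equal $r$. Some selection is active at every $r$. So if $cA_I^{-1}>0$ for all selections, the greedy point is the unique optimum $y(r)$ of (4), whatever $b$ is.

**Theorem 6:** There is an absolute constant $C$ with the following property. For all integers $k\ge5$, $1\le L\le k$ and $M\ge1$, there is a regular LP with

$$m\le25M+72Lk,\qquad\kappa\le C2^k,$$

on which every plain run from a suitable $t_0$ has at least $ML2^k/5$ iterations.

Consequently there is an absolute constant $\kappa_0$ such that, for $\kappa_0\le\kappa\le2^{\sqrt m/12}$, the following holds. Over regular LPs and starting levels with at most $m$ constraints and condition number at most $\kappa$, the worst case of the three-step SM is $\Theta(m\kappa\log\kappa)$ iterations.

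**Proof:** Put $N=2^k$, $\eta=1/(3N)$, and $a_\nu=2^{-(L+4)\nu}$ for $\nu=1,\dots,M$. We apply Theorem 5 to each of the disjoint windows $[a_\nu,2^La_\nu]$. One set of $O(Lk)$ constraints will supply the barriers for all windows. The difficulty is to reset it between windows without increasing $\kappa$.

**6.1: Gates.** The first three variables are $u,z,w$. Their constraints, before scaling, are

$$u\ge0,\qquad z-8Nu\ge0,\qquad z-w\ge0 .$$

At the greedy point $u=r$ and $z=Zr$, where $Z=8N+\sqrt{1+64N^2}$. Put $\lambda=\sqrt{1-Z^{-2}}$.

Every further variable $g$ is a **gate**. It is specified as the maximum or the minimum of some affine forms $f$ in $u$ and earlier gates. A single form counts as a maximum. For each form let $\varphi=g-f$ in a maximum, and $\varphi=f-g$ in a minimum. Add the constraint

$$\lambda\frac{\varphi}{\|\nabla\varphi\|}+\frac zZ\ge0. \tag{10}$$

This row has length 1. When $z=Zr$, its slack is $r+\lambda\varphi/\|\nabla\varphi\|$. So the system is triangular, and at the greedy point every gate has its specified value.

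Number the gates $g_1,g_2,\dots$. Let $cx$ be proportional to

$$z-\varepsilon w+\sum_i\pm\varepsilon^{i+1}g_i,$$

with $+$ for a maximum and $-$ for a minimum. Solve for $cA_I^{-1}$ by back substitution. The multiplier of the row of $g_i$ is a positive constant times $\varepsilon^{i+1}$, plus $O(\varepsilon^{i+2})$. The multiplier of the row of $w$ is positive, and those of $z$ and $u$ tend to positive limits. So Discussion 1 applies for small $\varepsilon>0$.

As $\varepsilon\to0$, all slopes of $\tau$ tend to $Z\ge16N$. This gives (i) for every window. The constraint $z-w\ge0$ is always touching, and its scaled row has inner product close to $1/\sqrt2$ with $c$. So D1 lowers the objective by at most $2r$. Since $Z\eta>5$, this gives (ii).

**6.2: The circuit.** For $\nu=1,\dots,M$ and $l=0,\dots,L-1$, use the gates

$$\begin{aligned}
P_\nu&=\min\{2^La_\nu,\ 2^L(4u-a_\nu)\},& P&=\max\{0,P_1,\dots,P_M\},\\
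Q_\nu&=\min\{8u-5a_\nu,\ 2^{L+2}a_\nu-u\},& Q&=\max\{Q_1,\dots,Q_M\},\\
T_l&=\min\{2^{l-L+6}P,\ 64Q\}.
\end{aligned}$$

For each $l$ and each $p=0,\dots,31$, add a separate folding chain

$$G_0=16u+\frac{p}{16N}T_l,\qquad G_i=\max\{2G_{i-1}-T_l,\ T_l-2G_{i-1}\}\quad(i=1,\dots,k).$$

Finally add $U=8Nu$. For each $\nu$ and each of the nine values $\theta=(1-h\eta/2)2^La_\nu$, $h=1,\dots,9$, add an **entry gate** $\max\{0,\,8N\theta-U\}$.

There are $24M+5+L(64k+34)$ constraints so far.

We will use one observation twice. If $Q_\nu\ge0$, then $5a_\nu/8\le r\le2^{L+2}a_\nu$. The minimum defining $P_\nu$ is then attained only by its constant form. Also $P_{\nu'}\le0$ for $\nu'<\nu$, and $P_{\nu'}<2^La_\nu$ for $\nu'>\nu$. Therefore

$$Q_\nu\ge0\ \Longrightarrow\ P=P_\nu=2^La_\nu,\text{ with no tie in either gate.} \tag{11}$$

**6.3: The barriers.** Let $R=2^la_\nu$. For $0.9R\le r\le3R$ we have $Q_\nu>R$. By (11), $T_l=64R$, with no tie, and $0\le G_0\le T_l$. Induction on the number of folds shows that $G_k$ is $N$ times the distance from $G_0$ to the nearest odd multiple of $T_l/N$.

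Put $\zeta=R/(4N)$. The zeros of $G_k$ are at $r=(16i-p)\zeta$ with $i$ odd. As $p$ varies, these are all the multiples of $\zeta$ in this range.

Let $\theta\in[R-\zeta,2R]$ be such a zero. On $[\theta,\theta+15\zeta]$ we have $G_k=16N(r-\theta)$. One of the two constraints of $G_k$ has $\varphi=2G_k$ there, and $\|\nabla\varphi\|=\sqrt6$. It is a barrier at $\theta$ reaching $\theta+15\zeta$, with

$$V=32\lambda N/\sqrt6>1/\eta .$$

For $r\in[R,2R]$ we have $\zeta<\eta r$ and $14\zeta>5\eta r$. So the largest multiple of $\zeta$ below $r$ meets the first requirement of (iii).

An entry gate gives a barrier at its $\theta$ reaching 1, with $V=8\lambda N/\sqrt2>1/\eta$. The nine entry gates of a window meet the second requirement of (iii).

Theorem 5 now gives at least $3NL\ln2/10\ge NL/5$ centers in each of the $M$ windows.

**6.4: The condition number.** Fix a selection $I$ that is active at some $r\in[0,1]$. For an affine form $f$, define the seminorm $[f]=\|\nabla f\,A_I^{-1}\|_1$. A selected slack has seminorm 1. Hence $[u]=1$, $[z]=Z$ and $[w]=O(N)$.

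If $f$ is the selected form of the gate $g$, then (10) gives $[\varphi]\le2\|\nabla\varphi\|/\lambda$. So

$$[g]\le[f]+3(1+\|\nabla f\|). \tag{12}$$

By (12), $[Q_\nu]$ and $[Q]$ are $O(1)$. The seminorms of $P_\nu$, $P$, $U$ and the entry gates are $O(N)$, because $2^L\le N$.

We claim that $[T_l]=O(1)$. This is clear if the selected form is $64Q$. If the other form is selected, then $Q\ge0$, since $P\ge0$. By (11), the selected form of $P$ is then some $P_\nu$, and the selected form of that $P_\nu$ is a constant. So $[P]=O(1)$ in this case, and the claim follows. Thus $Q$ disconnects $P$ from the folding chains whenever $P$ is badly conditioned.

Now $[G_0]=O(1)$ and $[G_i]\le2[G_{i-1}]+O(1)$. So every variable has seminorm $O(N)$. Every row has length 1 and at most four nonzero entries. Hence $\kappa=O(N)$, with an absolute constant.

**6.5: Regularity.** Add a constraint $dx\le D$. Choose the unit vector $d$ close to $c$ and outside every span of fewer than $n$ earlier rows. Since $dA_I^{-1}>0$ for selections $I$, $K$ becomes bounded. For large $D$, the path for $r\le1$ is unchanged. The new row has seminorm at most $2Z$ when $\varepsilon$ and $\|d-c\|$ are small. The total number of constraints is at most $25M+72Lk$.

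Next move $c$ slightly, so that it is outside every span of fewer than $n$ rows. Centers are then unique on all pieces of nonzero slope, including those above $t_0$.

There is no piece of slope zero. On such a piece, the support of $\pi$ in (3) would have to contain the new row, because the earlier rows admit arbitrarily large inspheres. The support would then have rank $n$, which allows only one center on the whole piece.

Finally, make a small generic change in $b$. This removes degeneracy and only perturbs the constants in the greedy computation. Conditions (i) and (ii) do not depend on $b$. By compactness, every selection active at some $r\in[0,1]$ after a sufficiently small change was active at some $r\in[0,1]$ before it. So 6.4 still applies.

In 6.3, the gates $P_\nu,P,T_l,G_1,\dots,G_{k-1}$ have no ties near $[\theta,\theta+15\zeta]$, since a tie in an earlier fold forces $G_k=T_l$. So each of these barriers keeps its slope and moves only slightly. The same is true for the entry gates. The inequalities used for (iii) were strict, so (iii) persists.

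**6.6: The worst case.** We may take $C\ge1$. Given $m$ and $\kappa$ in the stated range, let $L=k$ be the integer part of $\log_2(\kappa/C)$, and let $M$ be the integer part of $m/50$. Then $25M+72k^2\le m$, and $ML2^k=\Omega(m\kappa\log\kappa)$. Theorem 2 gives the matching upper bound. $\square$

Taking $L=M=1$ shows that, with no restriction on $\kappa$, the three-step SM can need $2^{\Omega(m)}$ iterations.

**Theorem 7:** There are arbitrarily large network LPs with $m=\Theta(n)$, bounded $K$, and unique centers on $[t_{min},t_0]$, that have $2^{\Omega(m)}$ breakpoints in that interval. On these LPs every plain run from $t_0$ has $\Omega(m^2/\log m)$ iterations, and every long run has $O(m^2\log m)$.

**Proof:** Let $N=2^k\ge64$ and $\eta=1/N$, and let $M$ be the integer part of $N/k$. We build a triangular system. Begin with the two chains

$$0\le X_1\le\dots\le X_{4N},\qquad0\ge Y_1\ge\dots\ge Y_{4N}.$$

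At the greedy point their ends have the values $\pm Zr$, where $Z=1+\sqrt2(4N-1)\ge4N$.

A **fold** with constant $\beta$, applied to variables $X,Y$ of opposite values, adds four variables and the constraints

$$X'\ge X-\beta,\quad X'\ge Y+\beta,\quad X''\le X',$$
$$Y'\le X-\beta,\quad Y'\le Y+\beta,\quad Y''\ge Y'.$$

At the greedy point $X'=|X-\beta|+\sqrt2r$, and $X''=-Y''=|X-\beta|$. So another fold can be applied to $X'',Y''$.

For each $R\in\{2^{-1},\dots,2^{-M}\}$ and each $p=0,\dots,31$, apply $k-2$ successive folds to the ends of the chains. Use the constants

$$2ZR-pZ\eta R,\quad ZR,\quad ZR/2,\quad\dots$$

For $0\le r\le3R$, the result is $Z$ times the distance from $r+p\eta R$ to the nearest odd multiple of $16\eta R$. At each zero $\theta\in[R-\eta R,2R]$, one constraint of the last $X'$ is a barrier reaching $\theta+16\eta R$, with $V=\sqrt2Z$. Every multiple of $\eta R$ in that interval is such a zero for some $p$. Since $(1+5\eta)(1-4\eta)\ge1$, condition (iii) holds for $[a,a']=[2^{-M},1]$.

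Add one more sequence of $N$ folds, starting from the ends of the chains, with constants $Z/2,Z/4,\dots$. Its result has $2^{N-1}$ zeros in $0<r<1$, and each is a breakpoint.

Let $cx$ be proportional to $X_{4N}$ plus signed increasing powers of $\varepsilon$ on the variables after the first chain, as in 6.1. For small $\varepsilon$ all multipliers are positive, and all slopes of $\tau$ are close to $Z$. The touching constraint $X_{4N}\ge X_{4N-1}$ limits the gain of D1 to $2r$, while $Z\eta\ge4$. So (i) and (ii) hold. Distant bounds on the variables make $K$ bounded without changing the path for $r\le1$.

Both $m$ and $n$ are $\Theta(N)$. Theorem 5 gives at least $MN\ln2/10$ iterations. The upper bound is Theorem 3(b). $\square$

The last theorem shows that the factor $\kappa\log\kappa$ cannot be replaced by any function of the dimension.

**Theorem 8:** For every $q\ge1$ there is a regular LP with $n=3$ and $m=5q+8$ on which the three-step SM, from a suitable start, takes at least $q^2$ iterations in the growing range. On every regular LP with $n=3$ it takes $O(m^2)$ iterations.

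**Proof:** Distinct breakpoints give distinct vertices of the four-dimensional polytope $\{(x,\delta):s_i(x)\ge\delta\ge0\text{ for all }i\}$. It has $O(m^2)$ vertices by the upper bound theorem [6]. This proves the second statement.

**8.1: The LP.** Put

$$h_i(u,v)=2^{-i}u+2^iv\quad(i=-2,\dots,4q+1),\qquad H=\min_ih_i .$$

Let $\beta=4^{4q-1}$. Consider the staircase $(1,1),(\beta,1),(\beta,\beta),(\beta^2,\beta),\dots$ with $q+2$ segments. The function $H$ increases strictly along it. On the staircase, $H=h_i$ exactly where $u/(4^iv)\in[1/2,2]$. So a horizontal segment has parts with indices $i=0,\dots,4q-1$, and a vertical segment has the same indices in reverse order. At a corner, $u/(4^iv)=1$.

Let $B=4^{4q+2}$. Take affine functions $\psi_0,\dots,\psi_{q+2}$ with gradients $B^j(B,1)$ for even $j$ and $B^j(1,B)$ for odd $j$. Choose their constants so that $\psi_j-\psi_{j-1}$ vanishes on segment $j$. This difference is an increasing function of $v$ for odd $j$, and of $u$ for even $j$. Hence exactly $\psi_{j-1}$ and $\psi_j$ are largest inside segment $j$, and exactly three of the functions are largest at a corner.

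The variables of the LP are $x_1,x_2,z$. Write $u=\varepsilon x_1$ and $v=\varepsilon x_2$. For a large constant $D$, minimize $-z$ subject to

$$z\ge\varepsilon\psi_j(u,v)\ \text{ for all }j,\qquad z\le h_i(u,v)\ \text{ for all }i,\qquad u+v\le D.$$

These are $5q+8$ constraints. In the coordinates $(u,v,z)$, as $\varepsilon\to0$, the feasible set tends to the polytope

$$K_0=\{0\le z\le H(u,v),\ u+v\le D\}.$$

**8.2: The path.** The first two groups of rows have norms $1+O(\varepsilon^4)$ and $1+O(\varepsilon^2)$. Substitute $\delta=z-\varepsilon\omega$ in (2), and rescale the constraints. As $\varepsilon\to0$, the coefficients converge to those of the following LP with parameter $z$:

$$\text{Minimize }\omega\quad\text{subject to}\quad\omega\ge\psi_j(u,v),\quad h_i(u,v)\ge2z,\quad u+v\le D. \tag{13}$$

Each $\nabla h_i$ is a strictly positive combination of $\nabla\psi_{j-1}$ and $\nabla\psi_j$. So the staircase point with $H=2z$ is the unique optimum of (13). Its basis consists of $\psi_{j-1},\psi_j,h_i$ and has positive multipliers.

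Each of these bases is optimal on an interval of positive length, and exactly four constraints are tight at each change of basis. Consider the levels from inside the first segment to inside the last. For small $\varepsilon$, problem (2) therefore has the same sequence of bases on these levels, and its centers and breakpoints converge to those of (13). The radius $z-\varepsilon\omega$ increases with $z$, so these levels are in the growing range.

**8.3: The iterations.** We compute in the limit, where the path is $z=H/2$ above the staircase. Suppose a center is at the beginning of part $i$ of a horizontal segment, where $i$ is a multiple of 4. Suppose also that the previous center, if there is one, lies on a common segment with it. Put $w=u/(4^iv)$, and measure heights in units of $2^iv$. Then

$$h_{i+d}=2^{-d}w+2^d .$$

The center has $w=1/2$, or $w=1$ if it is a corner.

Step D2 follows the line $z=(w+1)/2$. It is stopped by $h_{i+2}$ at $w=14$, where $z=7.5$. Step D1 only doubles $z$, so it ends at $z\le2$.

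Step D3 ends at $z\le7.5$. If the center is not a corner, concavity of $H$ shows that the line of D3 continues on or above the line of D2. It therefore leaves $K_0$ at some $w\le14$, where $H\le7.5$. At a corner, the same argument applies along the preceding segment. It gives the same height, because $2^{-i}u=2^iv$ there.

The center at height $7.5$ has $H=15$, so it has $w=56$. This is strictly inside part $i+3$, which begins at $w=32$ and ends at $w=128$, or at the corner $w=64$. So the next center is at the end of part $i+3$.

The same calculation holds on vertical segments, with $u,v$ exchanged and the indices reversed. Thus the method goes from one corner to the next in exactly $q$ iterations. Start it just before the first corner. It then spends $q^2$ iterations on the following $q$ segments.

Each of these finitely many iterations lands strictly between two breakpoints. Step lengths from interior points depend continuously on the data. So the count is unchanged for small $\varepsilon>0$. It is also unchanged by a much smaller generic perturbation of $A$ and $b$, which makes the LP regular. $\square$

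**Note:** All the bounds above count iterations with exact centering. Problem (2) is itself an LP, so they are not running time bounds, and they do not compete with the recent strongly polynomial algorithm for LP reported in [2]. The lower bounds concern D1, D2 and D3 only. We have not proved them for implementations with further descent steps or approximate centers. For network LPs with $m=\Theta(n)$, a factor of $\log^2m$ remains between the two bounds.
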